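# Time-Averaged Leader-Following Consensus over Noisy Directed Networks without a Model of the Leader

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much the followers of a multi-agent system lose by knowing nothing about the dynamics of their leader. The leader's possible trajectories may form any compact shift-invariant family, such as the outputs of a nonlinear autonomous system on a compact invariant set. Each follower measures only its summed consensus error, in white Gaussian noise, and performance is the long-run root mean square error. We first construct one adaptive distributed observer, with a number of states that grows in time, which uses no knowledge of the leader, the graph or the noise levels. On every fixed digraph rooted at the leader, the error of follower $i$ is at most $\kappa_i\sqrt{2h}$, where $h$ is the topological entropy of the leader's output and $\kappa_i$ is an explicit network constant. This bound is sharp for one follower as the noise vanishes. The error is also within a network-dependent factor of the best worst-case error of a centralized observer that knows the leader's model. Zero error along all trajectories of the leader is achievable if and only if $h=0$, with or without the model. Given an amplitude bound, the same criterion holds on Markovian switching networks with a rooted union graph, provided that the follower graphs are balanced or the followers add enough noise. Given bounds on the leader's signal and its first three derivatives, it also characterizes time-averaged consensus of uncertain Euler-Lagrange systems.

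## I. Introduction

Leader-following consensus is a basic task for multi-agent systems such as vehicle formations and teams of robot arms [1], [2]. Every follower has to reproduce a trajectory that only a few of them can sense. A standard design, for Euler-Lagrange (EL) systems in particular, has two layers. A distributed observer gives each follower an estimate of the leader's signal, and a local controller tracks this estimate.

Successive observers have assumed less and less about the leader. In [3], every follower knows the system matrix of a linear leader. In [4], only the leader's children know it. Wang and Huang [5] removed this requirement for a multi-tone sinusoidal leader: on a fixed undirected network, their followers learn from the consensus error alone. Later work treated output measurements [6], directed graphs [7] and jointly connected switching networks [8]. Nonlinear leaders were considered in [9], [10], with a vector field that is a known regressor times an unknown constant vector. The online optimization method of [11] allows deviations from a known linear model, with an error bound that grows with the accumulated deviation.

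All these designs rely on a structure that the leader is known to have. Discontinuous laws [12] need no such structure, but their exactness rests on noise-free measurements. Under persistent noise a follower must average over long times, and it seems to need a model in order to know what to average. Two questions thus remain. How much must be known about the leader, and which leaders can be followed at all?

We answer both for the long-run root mean square (RMS) error, with leaders whose trajectories form a compact shift-invariant family. As in [5], a follower receives only its consensus error, which here is corrupted by white Gaussian noise.

1. One observer, containing no model of the leader, has error at most $\kappa_i\sqrt{2h}$ on every fixed rooted digraph (Theorem 1). Here $h$ is the entropy of the leader's output. For equal noise levels, $\kappa_i$ is the noise level times the mean time that a random walk takes from follower $i$ to the leader.
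2. On such a digraph, at every noise level, knowing the model and centralizing all measurements improves the worst-case error by at most a network-dependent factor. Zero error is achievable exactly when $h=0$ (Theorem 2).
3. Given an amplitude bound, this criterion persists on Markovian switching networks with a rooted union graph, with added noise in the unbalanced case (Theorem 3). It fails for periodic jointly connected networks (Remark 6).
4. Given derivative bounds as well, the criterion also decides consensus of uncertain EL systems (Theorem 4).

For one observer that measures a signal directly, the links between entropy, information and filtering are well established [13]–[16], as are data-rate limits for state estimation [17]. Our lower bound is an argument of that kind. Our update law is a continuous-time version of the gain-weighted mixture of Koolen and van Erven [18], with weight sharing as in [19]. The connection between regret and passivity appears in [20]. To our knowledge, the network results are new. Their difficulty is that most followers never see the leader's signal. They see a mixture of other estimates, which on a cycle contains an echo of their own.

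The observer is meant to establish what is possible. Its dimension grows with time, it uses a common clock, and we give no convergence rate.

Section II states the problems. Section III constructs the observer, and Section IV compares it with model-based observers. Section V treats switching networks, and Section VI treats EL systems. An example and conclusions follow in Sections VII and VIII.

**Notation:** $|\cdot|$ is the Euclidean norm or the cardinality of a set, $\otimes$ is the Kronecker product, and $\mathbf 1$ is the vector of ones. Inequalities between vectors are entrywise. For a signal $x$,
$$\|x\|_T=\Big(\frac1T\int_0^T|x(t)|^2dt\Big)^{1/2},\qquad \|x\|_{\rm av}=\limsup_{T\to\infty}\|x\|_T .$$
Stochastic integrals are Itô integrals, and "a.s." means almost surely.

## II. Problem Formulation and Assumptions

The followers are $N$ EL systems
$$M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+G_i(q_i)=\tau_i,\qquad q_i\in\mathbb R^n, \tag{1}$$
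with smooth coefficients and the usual properties [21]:

- $M_i$ is symmetric and uniformly positive definite.
- $M_ia+C_ib+G_i=Y_i(q_i,\dot q_i,a,b)\Theta_i$ for all $a,b\in\mathbb R^n$, with $Y_i$ known and smooth and $\Theta_i$ unknown and constant.
- $\dot M_i-2C_i$ is skew symmetric.

The typical leader is
$$\dot v=f(v),\qquad q_0=g(v),\qquad v(0)\in X, \tag{2}$$
where $X$ is compact and positively invariant, $f$ is locally Lipschitz and $g$ is continuous. The maps $f,g$, the set $X$ and the dimension of $v$ are all unknown. We use only the following property of the set $\mathcal Y$ of possible signals $q_0$.

**Assumption 1.** The nonempty set $\mathcal Y\subset C([0,\infty),\mathbb R^n)$ is compact under uniform convergence on bounded intervals, and $y\in\mathcal Y$ implies $y(\cdot+s)\in\mathcal Y$ for all $s\ge0$.

In particular, $\mathcal Y$ is uniformly bounded. We let $\Omega$ be a known closed convex set containing all values of its members. The choice $\Omega=\mathbb R^n$ is allowed until Section V.

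The network is a digraph $\bar{\mathcal G}$ on $\{0,\dots,N\}$, with node $0$ the leader. Its weights satisfy $a_{ij}\ge0$ and $a_{ii}=0$, and $a_{ij}>0$ means that follower $i$ hears agent $j$. Let $H\in\mathbb R^{N\times N}$ have entries $H_{ii}=\sum_{j=0}^Na_{ij}$ and $H_{ij}=-a_{ij}$ for $j\ne i$.

**Assumption 2.** $\bar{\mathcal G}$ is fixed, and every follower is reachable from node $0$.

Then $H$ is a nonsingular M-matrix. Hence $H^{-1}$ is entrywise nonnegative, and $DH+H^TD$ is positive definite for some positive diagonal $D$ [22].

Follower $i$ holds an estimate $\eta_i(t)\in\mathbb R^n$ and measures only
$$dz_i=e_i\,dt+\sigma_i\,dW_i,\qquad e_i=\sum_{j=0}^Na_{ij}(\eta_j-\eta_i),\qquad \eta_0=q_0. \tag{3}$$
Here $\sigma_i>0$, the $W_i$ are independent standard Brownian motions in $\mathbb R^n$, and $q_0$ is deterministic.

**Problem 1.** Find causal, possibly randomized, maps $z_i\mapsto\eta_i$ such that, for every $q_0\in\mathcal Y$ and every $i$, $\|\eta_i-q_0\|_{\rm av}=0$ a.s.

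**Problem 2.** Find causal laws producing $\eta_i$ and $\tau_i$ from $z_i,q_i,\dot q_i$ such that, for every $q_0\in\mathcal Y$ and all $q_i(0),\dot q_i(0)$, a.s. the signals $q_i,\dot q_i,\tau_i$ are bounded and
$$\|q_i-q_0\|_{\rm av}=\|\dot q_i-\dot q_0\|_{\rm av}=0 .$$

**Definition 1.** Let $\mathsf N_\infty(T,\epsilon)$ be the least number of measurable functions needed to approximate every $y\in\mathcal Y$ within $\epsilon$, uniformly on $[0,T]$. The *entropy* of the leader is
$$h=\lim_{\epsilon\to0}\limsup_{T\to\infty}\frac1T\ln\mathsf N_\infty(T,\epsilon)\in[0,\infty]. \tag{4}$$

**Remark 1.** For (2), $h$ is finite and at most the topological entropy of the flow on $X$, with equality when $g$ is injective [23]. For the leaders of [5], with frequencies and initial states in bounded sets, $\mathsf N_\infty$ grows polynomially in $T$, so $h=0$. For the closure of the shifts of an almost periodic signal, $\mathsf N_\infty$ is bounded in $T$, so again $h=0$. This case includes infinitely many tones.

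We also need an RMS version of (4). Let $\mathsf N_2(\ell,\epsilon)$ be the least number of open $\|\cdot\|_\ell$-balls of radius $\epsilon$ that cover $\mathcal Y$, and put
$$R(\epsilon)=\inf_{\ell=1,2,\dots}\frac1\ell\ln\mathsf N_2(\ell,\epsilon)<\infty. \tag{5}$$
The next fact is known in essence [24]. The Appendix gives a proof.

**Lemma 1.** Under Assumption 1, $R(\epsilon)\le h$, and $R(\epsilon)\to h$ as $\epsilon\to0$.

Our benchmark is an observer that knows the model and collects all information about $q_0$ entering the network, namely
$$d\zeta_i=a_{i0}q_0\,dt+\sigma_i\,dW_i,\qquad i=1,\dots,N. \tag{6}$$

**Definition 2.** A *centralized observer* is a progressively measurable functional $\hat q$ of $\zeta=(\zeta_1,\dots,\zeta_N)$ and of an independent random element. It may depend on $\mathcal Y$, the graph and the noise levels. Let $\mathcal E^*$ be the infimum of all $\epsilon$ for which some centralized observer has $\|\hat q-q_0\|_{\rm av}\le\epsilon$ a.s. for every $q_0\in\mathcal Y$.

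Since $dz_i=d\zeta_i-\sum_{j=1}^NH_{ij}\eta_j\,dt$, the leader affects a closed loop only through $\zeta$. We consider only well-posed loops, meaning that their solutions are causal functionals of $\zeta$ and of any local randomization. Each $\eta_i$ or $q_i$ is then a centralized observer, even if the followers exchange further messages.

The network enters our bounds through
$$\kappa=H^{-1}\mathrm{col}(\sigma_1,\dots,\sigma_N),\qquad \rho=\Big(\sum_{i=1}^N a_{i0}^2/\sigma_i^2\Big)^{-1/2}. \tag{7}$$

## III. Adaptive Distributed Observer with an Unknown Leader

Recall the observer of [5] for the leader $\dot v=S(\omega)v$:
$$\dot\eta_i=S(\omega_i)\eta_i+\mu_1e_i,\qquad \dot\omega_i=\mu_2\phi(e_i)\eta_i . \tag{8}$$
Here $\eta_i$ estimates $v$, and $\phi$ is a fixed linear map. No parameter is transmitted, and each follower learns by correlating its consensus error with a local signal. We keep this feature, but replace the vector $\omega_i$ by weights on candidate waveforms.

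A *word* of integer length $\ell\ge1$ is a function on $[0,\ell)$ obtained by projecting onto $\Omega$ an $\mathbb R^n$-valued polynomial with rational coefficients. Words are extended $\ell$-periodically. A *module* is a triple $(\ell,\mathcal C,\gamma)$, where $\mathcal C$ is a finite nonempty set of words of length $\ell$ and $\gamma>0$ is rational. There are countably many modules. Fix any enumeration $(\ell_k,\mathcal C_k,\gamma_k)$, $k=1,2,\dots$, of all of them.

Module $k$ is active from time $k-1$ on. Follower $i$ keeps a weight $w_{ikc}$ for each word $c\in\mathcal C_k$ of each active module, and runs
$$\eta_i=\frac{\sum_{k,c}\gamma_kw_{ikc}\,c(t)}{\sum_{k,c}\gamma_kw_{ikc}},\qquad dw_{ikc}=\gamma_kw_{ikc}\,\big(c(t)-\eta_i\big)^Tdz_i . \tag{9}$$
The weights start from $w_{ikc}(k-1)=2^{-k}/|\mathcal C_k|$. At every later multiple of $\ell_k$, the weights of module $k$ are reset to their arithmetic mean. These rules are part of observer (9).

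Between consecutive integer times, (9) is equivalent to
$$d\ln w_{ikc}=\gamma_k(c-\eta_i)^Tdz_i-\tfrac12\gamma_k^2\sigma_i^2|c-\eta_i|^2dt . \tag{10}$$
On such an interval, $\eta_i$ is a bounded and globally Lipschitz function of finitely many variables $\ln w_{ikc}$. The closed loop therefore has a unique strong solution for all $t\ge0$ [25]. Its weights are positive, $\eta_i(t)\in\Omega$, and $\eta_i$ is a causal functional of $z_i$.

Our main lemma says that each follower is almost passive from $e_i$ to its estimation error, whatever the leader is. It does not use Assumption 2 and holds for switching graphs too.

**Lemma 2.** Under Assumption 1, let $q_0\in\mathcal Y$, $\epsilon>0$ and $R'>R(\epsilon)$. There is a deterministic $\Omega$-valued signal $\varphi$ with $\|\varphi-q_0\|_{\rm av}\le\epsilon$ that has the following property. With $x_i=\eta_i-\varphi$, a.s., for every $i$ and every rational $\gamma>0$, as $T\to\infty$,
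$$-\frac1T\int_0^Tx_i^Te_i\,dt\le\frac{\gamma\sigma_i^2}{2}\|x_i\|_T^2+\frac{R'}{\gamma}+o(1)\big(1+\|x_i\|_T^2\big). \tag{11}$$

*Proof.* By (5), for some $\ell$, the set $\mathcal Y$ is covered by at most $e^{R'\ell}$ open $\|\cdot\|_\ell$-balls of radius $\epsilon$. Since $\mathcal Y$ is compact, slightly moved centers still give a cover, so we may take them to be rational polynomials. Projecting them onto $\Omega$ does not increase their distance to any $y\in\mathcal Y$. We obtain a set $\mathcal C$ of words with $\ln|\mathcal C|\le R'\ell$.

By shift invariance, on each interval $[m\ell,(m+1)\ell)$ some word of $\mathcal C$ is within RMS distance $\epsilon$ of $q_0$. Let $\varphi$ equal that word there. Then $\|\varphi-q_0\|_{\rm av}\le\epsilon$.

The formula for $\eta_i$ in (9) gives $\sum_{k,c}dw_{ikc}=0$. Resets preserve the sum of the weights, and activating module $k$ adds $2^{-k}$ to it. Hence every weight is at most $1$ at all times.

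Let $k$ be the index of the module $(\ell,\mathcal C,\gamma)$. Let $w(t)$ be follower $i$'s weight, in this module, of the word that $\varphi$ uses at time $t$. After a reset, every weight in the module equals the module's total weight divided by $|\mathcal C|$. Thus a reset lowers $\ln w$ by at most $\ln|\mathcal C|$, even when the word changes. There are at most $T/\ell$ resets up to time $T$. Integrating (10) and using $w(T)\le1$ gives
$$-\gamma\int_{k-1}^Tx_i^Tdz_i-\frac{\gamma^2\sigma_i^2}{2}\int_{k-1}^T|x_i|^2dt\le k\ln2+\Big(\frac T\ell+1\Big)\ln|\mathcal C| .$$
The local martingale $\int_0^Tx_i^TdW_i$ has quadratic variation $T\|x_i\|_T^2$. By the strong law for continuous local martingales, it is a.s. $o(T+T\|x_i\|_T^2)$. Substitute (3) and divide by $\gamma T$. The interval $[0,k-1]$ contributes $o(1)$, and (11) follows. ∎

**Theorem 1.** Under Assumptions 1 and 2, for every $q_0\in\mathcal Y$, every $i$ and every $\epsilon>0$, observer (9) satisfies, a.s.,
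$$\|\eta_i-q_0\|_{\rm av}\le2\epsilon+\kappa_i\sqrt{2R(\epsilon)} . \tag{12}$$
In particular, $\|\eta_i-q_0\|_{\rm av}\le\kappa_i\sqrt{2h}$ a.s.

*Proof.* Take $R'>R(\epsilon)$ and $\varphi$ from Lemma 2. Put $x_j=\eta_j-\varphi$ and $r_j=\|x_j\|_T$ for $j=0,\dots,N$, and let $r=\mathrm{col}(r_1,\dots,r_N)$. Note that $\limsup_Tr_0\le\epsilon$. By the Cauchy-Schwarz inequality,
$$-\frac1T\int_0^Tx_i^Te_i\,dt=\sum_{j=0}^N\frac{a_{ij}}T\int_0^Tx_i^T(x_i-x_j)\,dt\ge r_i\sum_{j=0}^Na_{ij}(r_i-r_j).$$
So (11) gives, for all rational $\gamma>0$,
$$r_i\big((Hr)_i-a_{i0}r_0\big)\le\frac{\gamma\sigma_i^2}2r_i^2+\frac{R'}\gamma+o(1)(1+r_i^2). \tag{13}$$

Multiply (13) by $D_{ii}$ and sum over $i$. The left side is at least $\lambda|r|^2-O(|r|)$ for some $\lambda>0$. Choosing $\gamma$ with $\gamma D_{ii}\sigma_i^2\le\lambda$ for all $i$ shows that $r$ stays bounded as $T\to\infty$.

Let $\bar r$ be any limit point of $r$. Pass to the limit in (13) and take the infimum over $\gamma$, separately for each $i$. This gives
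$$\bar r_i\big((H\bar r)_i-a_{i0}\epsilon\big)\le\sigma_i\sqrt{2R'}\,\bar r_i .$$
Hence $(H\bar r)_i\le a_{i0}\epsilon+\sigma_i\sqrt{2R'}$ if $\bar r_i>0$. The same holds if $\bar r_i=0$, because then $(H\bar r)_i\le0$. Since $(H\mathbf 1)_i=a_{i0}$ and $H^{-1}$ is nonnegative,
$$\bar r\le\epsilon\mathbf 1+\sqrt{2R'}\,\kappa .$$
Add $\|\varphi-q_0\|_{\rm av}\le\epsilon$ and let $R'\downarrow R(\epsilon)$ to obtain (12). The last claim follows from Lemma 1 as $\epsilon\to0$. ∎

**Remark 2.** It would not be enough for each follower to predict the weighted mean of its neighbors as well as $q_0$ does in square loss. That only bounds its error by twice the error of this mean, which gives nothing on a cycle. Inequality (11) is linear in $e_i$ and loses no such factor. It takes the place of the Lyapunov function of [5], which requires $H$ to be symmetric.

**Remark 3.** Keeping only the first $K$ modules gives an observer of fixed dimension. It satisfies (12) up to any given $\delta>0$ once $K$ is large enough, depending on $\mathcal Y$, $\epsilon$, $\delta$ and the network. Indeed, fix $R'$ close to $R(\epsilon)$. The limit points $\bar r$ satisfy the limit of (13) for finitely many $\gamma$. For large $K$ these conditions define compact sets, which decrease with $K$, and the proof above bounds their intersection.

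**Remark 4.** If, as in [5], $q_0$ is known to be a sum of at most $m$ sinusoids, pointwise convergence can be recovered from $\|\eta_i-q_0\|_{\rm av}=0$. At each integer time $k\ge1$, choose such a sum $p_k$ that minimizes $\|\eta_i-p_k\|_k$ up to $1/k$. Then $\|p_k-q_0\|_k\to0$.

The Turán-Nazarov inequality [26] states that $\sup_I|p|\le(A|I|/|E|)^{d-1}\sup_E|p|$ for a scalar sum $p$ of $d$ imaginary exponentials. Here $E$ is a measurable subset of an interval $I$, $|\cdot|$ on sets is length, and $A$ is an absolute constant. Apply it to each component $p$ of $p_k-q_0$, with $I=[0,2k]$ and $E=\{t\le k:|p(t)|\le2\|p\|_k\}$. Since $|E|\ge3k/4$, we get $p_{\lfloor t\rfloor}(t)-q_0(t)\to0$.

## IV. Comparison with Model-Based Observers

We now show that a good centralized observer can exist only if $\mathcal Y$ has small covers. The last step of the proof follows Bowen's covering argument [27].

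**Lemma 3.** Under Assumption 1, if some $a_{i0}>0$, then
$$R(\epsilon')\le\frac{(\mathcal E^*)^2}{2\rho^2}\qquad\text{for every }\epsilon'>2\mathcal E^*. \tag{14}$$

*Proof.* Fix $\epsilon$ with $\mathcal E^*<\epsilon<\epsilon'/2$, and fix $\beta'>\beta>\epsilon^2/(2\rho^2)$. Some centralized observer has $\|\hat q-y\|_{\rm av}<\epsilon$ a.s. for each $q_0=y\in\mathcal Y$. We may assume that $\hat q$ is bounded, by projecting it onto a ball containing all values of the leader.

Let $P_y$ be the joint law of $\zeta$ and the random element when $q_0=y$, and let $P_0$ be this law for $q_0\equiv0$. Define a probability measure $Q_T$ by
$$\frac{dQ_T}{dP_0}=\exp\Big(\sum_i\frac{a_{i0}}{\sigma_i^2}\int_0^T\hat q^Td\zeta_i-\frac T{2\rho^2}\|\hat q\|_T^2\Big).$$
It does not depend on $y$. By Girsanov's theorem [25], on the data up to time $T$ and under $P_y$,
$$\ln\frac{dQ_T}{dP_y}=\sum_i\frac{a_{i0}}{\sigma_i}\int_0^T(\hat q-y)^TdW_i-\frac T{2\rho^2}\|\hat q-y\|_T^2 .$$
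The stochastic integral has variance $O(T)$, and $P_y(\|\hat q-y\|_T<\epsilon)\to1$. Therefore each $y\in\mathcal Y$ satisfies, for all sufficiently large $T$,
$$Q_T\big(\|\hat q-y\|_T<\epsilon\big)\ge e^{-\beta T}. \tag{15}$$

For integer $T$, consider the signals $y\in\mathcal Y$ that satisfy (15). Let $\mathcal D_T$ be a maximal subset of them with pairwise $\|\cdot\|_T$-distances at least $2\epsilon$. The events in (15) are disjoint for distinct members of $\mathcal D_T$, so $|\mathcal D_T|\le e^{\beta T}$. By maximality, every $y$ satisfying (15) is at distance less than $2\epsilon$ from a member of $\mathcal D_T$.

Choose $T_0$ with $\sum_{T\ge T_0}e^{(\beta-\beta')T}\le1$. The open sets $\{y:\|y-c\|_T<2\epsilon\}$, with $T\ge T_0$ and $c\in\mathcal D_T$, cover $\mathcal Y$. By compactness, those with $T\le T_1$ suffice, for some $T_1$. By shift invariance, every $y\in\mathcal Y$ can then be cut into consecutive pieces, each having some length $T\in[T_0,T_1]$ and lying within RMS distance $2\epsilon$ of a member of $\mathcal D_T$.

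By induction on $L$ and the choice of $T_0$, at most $e^{\beta'L}$ sequences of such members have total length $L$. To cover $[0,\ell]$, stop at the first total length $L\ge\ell$, so that $L<\ell+T_1$. The concatenation is within $2\epsilon\sqrt{1+T_1/\ell}$ of $y$ in $\|\cdot\|_\ell$. For large $\ell$ this is less than $\epsilon'$, and so
$$\mathsf N_2(\ell,\epsilon')\le T_1e^{\beta'(\ell+T_1)} .$$
Hence $R(\epsilon')\le\beta'$. Let $\beta'\downarrow\epsilon^2/(2\rho^2)$ and $\epsilon\downarrow\mathcal E^*$. ∎

**Theorem 2.** Suppose that Assumptions 1 and 2 hold.

(i) For every $q_0\in\mathcal Y$ and every $i$, observer (9) satisfies, a.s.,
$$\|\eta_i-q_0\|_{\rm av}\le\Big(4+\frac{\kappa_i}{\rho}\Big)\mathcal E^* .$$

(ii) For each $h'$ with $0\le h'<h$, there is $\epsilon_0>0$, depending only on $\mathcal Y$ and $h'$, such that
$$\min\{\epsilon_0,\ \rho\sqrt{2h'}\}\le\mathcal E^*\le\rho\sqrt{2h}.$$
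Hence $\mathcal E^*/\rho\to\sqrt{2h}$ as $\rho\to0$.

(iii) The following are equivalent: $h=0$; $\mathcal E^*=0$; Problem 1 is solvable; observer (9) solves Problem 1.

*Proof.* For (i), insert (14) into (12) and let $\epsilon\downarrow2\mathcal E^*$.

For (ii), Lemma 1 gives $\epsilon_0>0$ with $R(2\epsilon_0)>h'$. If $\mathcal E^*<\epsilon_0$, then (14) gives $h'<(\mathcal E^*)^2/(2\rho^2)$, which proves the lower bound. For the upper bound, the process $\bar\zeta=\rho^2\sum_ia_{i0}\sigma_i^{-2}\zeta_i$ satisfies $d\bar\zeta=q_0\,dt+\rho\,d\bar W$ with a standard Brownian motion $\bar W$. A centralized observer can run one copy of (9) with $dz=d\bar\zeta-\eta\,dt$. Theorem 1 with $N=1$ then gives $\mathcal E^*\le\rho\sqrt{2h}$, whether or not $h>0$.

For (iii), if $h=0$, then (9) solves Problem 1 by Theorem 1. Any solution of Problem 1 gives $\mathcal E^*=0$. By (ii), this forces $h=0$. ∎

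**Remark 5.** The factor in (i) does not depend on the leader, and it is unchanged when all noise levels are scaled together. Part (i) is informative even when $h=\infty$, as for leaders driven by unknown bounded inputs. For $N=1$ we have $\kappa_1=\rho$, so the bound $\kappa_1\sqrt{2h}$ is asymptotically optimal among all observers. We do not claim that $\kappa_i$ is optimal on general graphs.

## V. Markovian Switching Networks

Now let the weights be $a_{ij}^{\nu(t)}$, taken from finitely many digraphs $\bar{\mathcal G}_p$, $p\in\mathcal P$, with matrices $H_p$.

**Assumption 3.** The signal $\nu$ is an irreducible continuous-time Markov chain on $\mathcal P$, independent of the noises. Every follower is reachable from node $0$ in the union of the $\bar{\mathcal G}_p$.

The graph may be disconnected at every instant, and the followers do not observe $\nu$. Let $\pi$ be its stationary distribution. We call $\bar{\mathcal G}_p$ *balanced* if $\sum_{j=1}^Na^p_{ij}=\sum_{j=1}^Na^p_{ji}$ for every follower $i$. This includes undirected follower graphs with symmetric weights.

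We use the following Feynman-Kac estimate, of the type in [28]. It is proved in the Appendix.

**Lemma 4.** There are $c_0,C_0>0$, depending only on the chain, with the following property. If $V(t,p)$ is deterministic and measurable, and $m(t)=\max_p|V(t,p)|\le c_0$, then for all $T$,
$$\mathbb E\exp\int_0^TV(t,\nu(t))\,dt\le C_0\exp\int_0^T\Big(\sum_p\pi_pV(t,p)+C_0m(t)^2\Big)dt .$$

**Theorem 3.** Suppose that Assumptions 1 and 3 hold and that $\Omega$ is bounded.

(i) If $h=0$ and all $\bar{\mathcal G}_p$ are balanced, then (9) solves Problem 1.

(ii) For arbitrary digraphs $\bar{\mathcal G}_p$, there is $\sigma_0$, depending only on $\Omega$, the graphs and the chain, such that (9) solves Problem 1 whenever $h=0$ and all $\sigma_i\ge\sigma_0$. Each follower can enforce this inequality by adding an independent Brownian motion, scaled by $\sigma_0$, to $z_i$.

(iii) If $h>0$, then Problem 1 is not solvable, even by a centralized observer that knows $\mathcal Y$ and $\nu$.

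*Proof.* Let $h=0$. Put $\tilde\eta_i=\eta_i-q_0$ and stack these vectors into $\tilde\eta$. The stacked consensus error is $e=-(H_\nu\otimes I_n)\tilde\eta$, and both signals are bounded because $\Omega$ is.

*Step 1.* Since $R(\epsilon)=0$, we may apply Lemma 2 with $R'=\gamma^2$. Replacing $x_i$ by $\tilde\eta_i$ changes the left side of (11) by at most $\|\varphi-q_0\|_T\|e_i\|_T$. Letting $\epsilon,\gamma\to0$ along a sequence gives, a.s.,
$$\limsup_{T\to\infty}\frac1T\int_0^T(-\tilde\eta_i^Te_i)\,dt\le0,\qquad i=1,\dots,N. \tag{16}$$
The matrix $\sum_p\pi_pH_p$ belongs to a graph satisfying Assumption 2. So there are a positive diagonal $D$ and $\lambda>0$ such that the forms $F_p(x)=x^T(DH_p\otimes I_n)x$ satisfy $\sum_p\pi_pF_p(x)\ge\lambda|x|^2$. By (16), $\int_0^TF_\nu(\tilde\eta)\,dt\le o(T)$.

*Step 2.* The estimates depend on the switching, so $F_\nu$ cannot simply be replaced by its mean. We remove this dependence by a change of measure. Let
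$$L_T=\exp\Big(-\sum_i\frac1{\sigma_i}\int_0^Te_i^TdW_i-\sum_i\frac T{2\sigma_i^2}\|e_i\|_T^2\Big).$$
Include the whole path of $\nu$ in the initial $\sigma$-field. Under the measure with density $L_T$, the chain keeps its law, and the $z_i/\sigma_i$ are Brownian motions on $[0,T]$ independent of it. As $\tilde\eta$ is a functional of the $z_i$, it too is independent of $\nu$ under this measure.

Conditionally on $\tilde\eta$, apply Lemma 4 with $V(t,p)=-\theta F_p(\tilde\eta(t))$. Here $m(t)$ is at most a constant times $\theta|\tilde\eta|^2$, and $|\tilde\eta|^2\le N(\operatorname{diam}\Omega)^2$. We can thus fix $\theta>0$, independent of the $\sigma_i$ and of $\mathcal Y$, such that $m\le c_0$ and $C_0m^2\le\theta\lambda|\tilde\eta|^2/2$. Then, under the original measure,
$$\mathbb E\Big[L_T\exp\int_0^T\Big(\frac{\theta\lambda}2|\tilde\eta|^2-\theta F_\nu(\tilde\eta)\Big)dt\Big]\le C_0 .$$
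By Markov's inequality and the Borel-Cantelli lemma, a.s. the bracket is at most $T^2$ for all large integers $T$. Take logarithms and use Step 1 and $\int_0^Te_i^TdW_i=o(T)$. We obtain, a.s.,
$$\frac{\theta\lambda}2\|\tilde\eta\|_T^2\le\sum_i\frac{\|e_i\|_T^2}{2\sigma_i^2}+o(1). \tag{17}$$
By boundedness, this extends to real $T$.

*Step 3.* For a balanced graph,
$$x^T(H_p\otimes I_n)x=\frac12\sum_{i,j=1}^Na^p_{ij}|x_i-x_j|^2+\sum_{i=1}^Na^p_{i0}|x_i|^2 .$$
By Cauchy-Schwarz, $|e|^2$ is then at most a constant times $-\tilde\eta^Te$. So (16) gives $\|e\|_T\to0$, and (17) proves (i).

In general, $|e|^2\le C_1|\tilde\eta|^2$ with $C_1=\max_p\|H_p\|^2$, the squared spectral norm. Take $\sigma_0^2=2C_1/(\theta\lambda)$. If all $\sigma_i\ge\sigma_0$, the sum in (17) is at most half of the left side. This proves (ii).

For (iii), consider fixed measurements (6) with weights $\bar a_{i0}=\max_pa^p_{i0}$. An observer of these can simulate $\nu$ and independent Brownian motions $B_i$. With $b_i=a_{i0}^{\nu(t)}/\bar a_{i0}$ and $0/0=0$, it can form
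$$b_i\,d\zeta_i+\sigma_i\sqrt{1-b_i^2}\,dB_i .$$
Jointly with $\nu$, these processes have the law of the switched measurements. A solution for the switching network would therefore give $\mathcal E^*=0$ for the fixed measurements. By Lemmas 1 and 3, $h=0$. ∎

**Remark 6.** Deterministic joint connectivity cannot replace Assumption 3. Let one follower hear the leader exactly on the intervals $[2k,2k+1)$. Let $y\not\equiv0$ be smooth, $2$-periodic and zero on $[0,1]$. The shifts of $y$ and $-y$ form a family with $h=0$. Yet $y$ and $-y$ produce identical measurements, so no observer tracks both. Designs for arbitrary jointly connected networks, such as [8], must therefore assume more about the leader than zero entropy.

## VI. Leader-Following Consensus of Multiple EL Systems

The estimate $\eta_i$ is not differentiable, so we smooth it before using it for control.

**Assumption 4.** Every $y\in\mathcal Y$ is three times continuously differentiable, and $|y|,|\dot y|,|\ddot y|,|y^{(3)}|\le B$ for a known constant $B$.

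Let $\Omega$ be the closed ball of radius $B$ about the origin. Let $\mathcal B$ consist of all $p\in C^2([-1,0],\mathbb R^n)$ such that $|p|,|\dot p|,|\ddot p|\le B$ and $\ddot p$ is $B$-Lipschitz. This set is convex, and it is compact in $C^2$.

Set $\eta_i=0$ for negative times. Let $p_i^t$ be the $L^2[-1,0]$ projection of $s\mapsto\eta_i(t+s)$ onto $\mathcal B$. Follower $i$ generates a reference $\xi_i$ by
$$\ddot\xi_i+2\dot\xi_i+\xi_i=u_i,\qquad u_i(t)=\ddot p_i^t(0)+2\dot p_i^t(0)+p_i^t(0). \tag{18}$$
It tracks $\xi_i$ with the law of Slotine and Li [21], also used in [5]:
$$\begin{aligned}\dot q_{ri}&=\dot\xi_i-\alpha(q_i-\xi_i), & s_i&=\dot q_i-\dot q_{ri},\\ \tau_i&=-K_is_i+Y_i\hat\Theta_i, & \dot{\hat\Theta}_i&=-\Lambda_i^{-1}Y_i^Ts_i .\end{aligned} \tag{19}$$
Here $Y_i=Y_i(q_i,\dot q_i,\ddot q_{ri},\dot q_{ri})$, $\alpha>0$, and $K_i,\Lambda_i$ are symmetric positive definite.

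**Theorem 4.** Suppose that Assumptions 1 and 4 hold, together with Assumption 2 or Assumption 3. Then Problem 2 is solvable if and only if $h=0$. In that case it is solved by (9), (18) and (19), with the added noise of Theorem 3(ii) if the network is switching and unbalanced.

*Proof.* In any solution of Problem 2, $q_i$ is a centralized observer with zero error. So $h=0$ by Theorem 2 or Theorem 3(iii).

Conversely, let $h=0$. Then $\|\eta_i-q_0\|_{\rm av}=0$ a.s. by Theorem 1 or Theorem 3. By compactness of $\mathcal B$, for every $\delta>0$ there is $C_\delta$ such that
$$\|p-p'\|_{C^2}\le\delta+C_\delta\|p-p'\|_{L^2}\qquad\text{for all }p,p'\in\mathcal B .$$
The projection onto $\mathcal B$ is nonexpansive in $L^2$, so $u_i$ is continuous. It is also bounded, and hence so are $\xi_i,\dot\xi_i,\ddot\xi_i$.

For $t\ge1$, the function $q_0(t+\cdot)$ belongs to $\mathcal B$. With $u_0=\ddot q_0+2\dot q_0+q_0$, it follows that
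$$|u_i(t)-u_0(t)|\le4\delta+4C_\delta\Big(\int_{t-1}^t|\eta_i-q_0|^2ds\Big)^{1/2}.$$
Thus $\|u_i-u_0\|_{\rm av}=0$. The error $\xi_i-q_0$ is the response of the stable system (18) to $u_i-u_0$. Therefore $\|\xi_i-q_0\|_{\rm av}=\|\dot\xi_i-\dot q_0\|_{\rm av}=0$.

Let $\tilde\Theta_i=\hat\Theta_i-\Theta_i$. From (1) and (19),
$$M_i\dot s_i=-C_is_i-K_is_i+Y_i\tilde\Theta_i .$$
The function $V_i=\frac12(s_i^TM_is_i+\tilde\Theta_i^T\Lambda_i\tilde\Theta_i)$ then satisfies $\dot V_i=-s_i^TK_is_i$. So $\tilde\Theta_i$ is bounded, and $s_i$ is bounded and square integrable. Since
$$(\dot q_i-\dot\xi_i)+\alpha(q_i-\xi_i)=s_i,$$
both $q_i-\xi_i$ and its derivative are bounded and square integrable. The solution thus exists for all time, $q_i,\dot q_i,\tau_i$ are bounded, and both tracking errors have zero long-run RMS value. ∎

## VII. An Example

We evaluate the bounds analytically for six followers. The edges are $0\to1\to2\to\cdots\to6$ and $6\to1$, all of unit weight, and $\sigma_i=\sigma$. The equation $H\kappa=\sigma\mathbf 1$ reads $2\kappa_1-\kappa_6=\sigma$ and $\kappa_i-\kappa_{i-1}=\sigma$ for $i\ge2$. Hence $\kappa_i=(i+5)\sigma$, while $\rho=\sigma$. The same observer (9) serves all three leaders below.

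*An oscillator.* Let the leader move on a limit cycle of unknown period and be seen through an unknown continuous output map. Then $h=0$, and every follower has zero long-run error for every $\sigma$. This remains true if a Markov chain activates the seven edges one at a time, given the amplitude bound and the added noise of Theorem 3(ii).

*A chaotic system.* Let the leader be the unit-time suspension of the torus automorphism with matrix $\begin{bmatrix}2&1\\1&1\end{bmatrix}$, with an injective output map. Then $h=\ln\frac{3+\sqrt5}2$, so $\sqrt{2h}\approx1.387$. Follower $i$ has error at most $1.39(i+5)\sigma$. For small $\sigma$, no observer can guarantee an error below $1.38\sigma$, even with the exact equations.

*A maneuvering leader.* Let $\mathcal Y$ consist of all $1$-Lipschitz signals bounded by $1$. Then $h=\infty$, and zero error cannot be guaranteed. Follower $i$ still has error at most $(i+9)\mathcal E^*$, without knowing either bound.

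## VIII. Conclusion

We have studied leader-following consensus in time average, from noisy consensus errors, for compact shift-invariant families of leader signals. On a fixed rooted digraph, knowledge of the leader's model improves the worst-case error by at most a network-dependent factor, and zero error is possible exactly when the leader has zero entropy. With known bounds on the leader's signal, the same criterion governs uncertain EL followers and Markovian switching networks, the latter with added noise in the unbalanced case.

It remains open whether the added noise can be avoided, and what the best network factor is on general graphs. Another task is to find small sets of modules, with convergence rates, for leaders of practical interest.

## Appendix

*Proof of Lemma 1.* Since $\mathsf N_2(\ell,\epsilon)\le\mathsf N_\infty(\ell,\epsilon/2)$, we have $R(\epsilon)\le h$.

For the converse, fix $\delta>0$ and $\beta\in(0,1/2)$, and let $K=\mathsf N_\infty(1,\delta)$. By compactness there is $b>0$ such that any $y,y'\in\mathcal Y$ with $\int_0^1|y-y'|^2dt\le b$ satisfy $\sup_{[0,1]}|y-y'|\le\delta$. Take $\epsilon$ with $4\epsilon^2\le\beta b$, and let $T=k\ell$.

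By shift invariance, $\mathsf N_2(\ell,\epsilon)^k$ balls of radius $\epsilon$ cover $\mathcal Y$ in $\|\cdot\|_T$. In each ball that meets $\mathcal Y$, choose a member $y'$ of $\mathcal Y$. Any other member $y$ in that ball has $\|y-y'\|_T\le2\epsilon$. So $y$ is uniformly within $\delta$ of $y'$ on all but at most $\beta T$ of the $T$ unit intervals. On each exceptional interval, it is within $\delta$ of one of $K$ functions.

There are at most $e^{\psi(\beta)T}$ choices of the exceptional intervals, where $\psi(\beta)=-\beta\ln\beta-(1-\beta)\ln(1-\beta)$. Since $\mathsf N_\infty$ is nondecreasing in $T$, taking the infimum over $\ell$ gives
$$\limsup_{T\to\infty}\frac1T\ln\mathsf N_\infty(T,\delta)\le R(\epsilon)+\psi(\beta)+\beta\ln K .$$
Let $\epsilon\to0$, then $\beta\to0$, and then $\delta\to0$. ∎

*Proof of Lemma 4.* Let $\Gamma$ be the generator of $\nu$. The function
$$u(t,p)=\mathbb E\Big[\exp\int_t^TV(s,\nu(s))\,ds\ \Big|\ \nu(t)=p\Big]$$
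solves $-\dot u=(\Gamma+V)u$ almost everywhere, with $u(T)=\mathbf 1$. Work in $L^2(\pi)$, and split $u=\bar u+u^\perp$ and $V=\bar V+V^\perp$ into their means and centered parts. By irreducibility, for some $\delta_0>0$,
$$\langle u,\Gamma u\rangle=-\frac12\sum_{p\ne p'}\pi_p\Gamma_{pp'}(u_p-u_{p'})^2\le-\delta_0\|u^\perp\|^2 .$$
As $|V^\perp|\le2m$, we also have $\langle u,V^\perp u\rangle\le4m\|u\|\|u^\perp\|+2m\|u^\perp\|^2$. For $m\le c_0=\delta_0/4$, these bounds give
$$\langle u,(\Gamma+V)u\rangle\le\big(\bar V+8m^2/\delta_0\big)\|u\|^2 .$$
By Gronwall's inequality, $\|u(0)\|\le\exp\int_0^T(\bar V+8m^2/\delta_0)\,dt$. Finally, $u(0,p)\le\|u(0)\|/\sqrt{\pi_p}$ for every $p$. ∎
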